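\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{VALID THRESHOLDS FOR THE INTERVALS ESTIMATOR OF THE EXTREMAL INDEX UNDER STRONG MIXING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the thresholds at which the Ferro--Segers intervals estimator is consistent. The model is the class of all stationary sequences with a continuous marginal distribution, a positive extremal index and strong mixing coefficients $O(\varphi(m))$. Nothing is assumed about cluster sizes. For every rate $\varphi$ we give a necessary and sufficient condition on a non-random intermediate number $k_n$ of exceedances for consistency throughout the class. The convergence is uniform over the resulting windows of thresholds. A valid $k_n$ exists if and only if $\varphi(m)=o(m^{-1/2})$, and $k_n\asymp n^{2/3}$ is the only order valid for all such rates. For asymptotic normality of the untruncated estimator at non-random thresholds, around a threshold-dependent centre, the corresponding answers are $\varphi(m)=o(m^{-3/2})$ and $k_n\asymp n^{4/5}$. The lower bound on $k_n$ in the consistency condition is necessary for every estimator based on the exceedances. When it holds, the discrepancy statistic of Markovich and Rodionov, divided by its number of terms, is asymptotically an explicit function of the relative error of the intervals estimate. No estimator is consistent for all mixing rates at once.\\
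\\
\textbf{Keywords}: Threshold selection; Extremal index; Intervals estimator; Discrepancy method; Strong mixing
\end{abstract}

\section{Introduction}\label{intro}
Let $\{X_i\}_{i\in\mathbb Z}$ be a stationary sequence with a continuous cumulative distribution function (cdf) $F$. Put $\overline F=1-F$ and $M_n=\max\{X_1,\dots,X_n\}$. The sequence has extremal index $\theta\in(0,1]$ (Leadbetter et al. 1983) if, for every $\tau>0$,
\begin{equation}\label{ei}
P\{M_n\le u_n\}\to e^{-\theta\tau}\qquad\mbox{whenever}\qquad n\overline F(u_n)\to\tau .
\end{equation}

The intervals estimator of Ferro and Segers (2003) obtains $\theta$ from the first two moments of the times between exceedances of a threshold $u$. It is popular because $u$ is its only tuning parameter. Ferro and Segers proved consistency for $m$-dependent sequences, and Robert (2009) gave sufficient conditions for asymptotic normality. Sufficient conditions for blocks and maxima estimators can be found in Drees (2011), Berghaus and B\"ucher (2018), and Drees and Neblung (2021).

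In practice thresholds are read off a stability plot (Ferreira 2018) or chosen by a misspecification test (S\"uveges and Davison 2010). Belzile and Davison (2026) give a review. Markovich and Rodionov (2020) proposed the discrepancy method. It accepts $u$ when a Cram\'er-von Mises-Smirnov (C-M-S) statistic of the largest inter-exceedance times takes a typical value. Their consistency result assumes a coupling of these times with independent exponential variables. It also requires the statistic to use a vanishing fraction of the times, although their simulations favour a fraction close to $\theta$.

All selection rules presuppose that there is a range of valid thresholds to select from. Our aim is to find this range for the intervals estimator, assuming only (\ref{ei}) and a bound $O(\varphi(m))$ on the mixing coefficients. We prove that $k$ exceedances out of $n$, with $k\to\infty$ and $k/n\to0$, give a consistent estimate for all such sequences if and only if
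\[
\frac nk\,\varphi(\varepsilon k)\to0\quad\mbox{for every }\varepsilon>0,
\qquad\mbox{and}\qquad
\frac kn\int_0^{n/\sqrt k}\varphi(y)\,dy\to0 .
\]
We know of no earlier necessary conditions for this estimator.

The two conditions exclude two different failures. If the threshold is too high, clusters of size about $k$ can influence $\theta$ and yet be absent from the sample. If it is too low, one spell of length $n/\sqrt k$ without exceedances changes the second moment of the inter-exceedance times by a constant factor. The two lengths agree at $k=n^{2/3}$, and this choice works for every mixing rate for which some non-random choice works. A similar balance produces the order $n^{4/5}$ for asymptotic normality. We also show that the discrepancy statistic detects the second failure, while no method based on the exceedances avoids the first.

Several ingredients have precedents. Rare long clusters were used by Smith (1988) to separate $1/\theta$ from the mean of the limiting cluster size; see also Borovkov and Novak (2010). Long sojourns are the usual way to show that a mixing condition is optimal, as in Doukhan et al. (1994). We pass between return and hitting times as in Haydn et al. (2005). Moments of these times under mixing were studied by Chazottes (2003).

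Section \ref{Sec2} collects definitions and known tools. Section \ref{Sec3} states the results on consistency (Theorem \ref{T1}), normality (Theorem \ref{T2}), the two universal orders (Corollary \ref{C1}), the discrepancy method (Theorem \ref{T3}) and arbitrary estimators (Theorem \ref{T4}). Section \ref{Sec4} gives examples, and Section \ref{Proofs} contains the proofs.

\section{Important mathematical preliminaries}\label{Sec2}
\begin{definition}\label{D1}
Let $\mathcal F_a^b(u)$ be generated by the events $\{X_i>u\}$, $a\le i\le b$, and put
\[
\alpha(m)=\sup_u\ \sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0(u),\ B\in\mathcal F_m^\infty(u)\}.
\]
A rate is a non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(1)>0$ and $\varphi(\infty)=0$. The class $\cA(\varphi)$ consists of all stationary sequences with a continuous cdf and an extremal index $\theta\in(0,1]$ such that $\alpha(m)\le C\varphi(m)$ for $m\ge1$. The constant $C$ may depend on the sequence.
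\end{definition}
The coefficient $\alpha(m)$ is at most the usual strong mixing coefficient of $\{X_i\}$. Our counterexamples satisfy the required bound for the latter coefficient too. Thus all theorems hold with either definition.

We use two classical facts; see, e.g., Rio (2017).
\begin{lemma}\label{L1} (Hoeffding's identity) For non-negative square integrable $\xi$ and $\zeta$,
\[
\Cov(\xi,\zeta)=\int_0^\infty\!\!\int_0^\infty\bigl(P\{\xi>x,\zeta>y\}-P\{\xi>x\}P\{\zeta>y\}\bigr)\,dx\,dy .
\]
\end{lemma}
\begin{lemma}\label{L2} (Volkonskii and Rozanov 1959) Let $\xi_1,\dots,\xi_K$ be complex random variables with $|\xi_i|\le1$. If $\xi_i$ is $\mathcal F_{a_i}^{b_i}(u)$-measurable and $a_{i+1}\ge b_i+m$, then $|E\prod_i\xi_i-\prod_iE\xi_i|\le16K\alpha(m)$.
\end{lemma}

Let $S_1<\dots<S_N$ be the times $i\in\{1,\dots,n\}$ with $X_i>u$. Put $L=N-1$, $T_i=S_{i+1}-S_i$ and $Y_i=(N/n)T_i$. The intervals estimator is $\widehat\theta(u)=\min\{1,\widetilde\theta(u)\}$, where
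\begin{equation}\label{est}
\widetilde\theta(u)=\frac{2\bigl(\sum_{i=1}^L(T_i-1)\bigr)^2}{LD},\qquad D=\sum_{i=1}^L(T_i-1)(T_i-2),
\end{equation}
and $\widetilde\theta=1$ if $D=0$.

Order statistics are written as $X_{1,n}\le\dots\le X_{n,n}$. The discrepancy statistic of Markovich and Rodionov (2020) is
\begin{equation}\label{omega}
\omega^2(u)=\sum_{i=0}^{\kappa-1}\Bigl(e^{-\widehat\theta(u)(Y_{L-i,L}-Y_{L-\kappa,L})}-\frac{i+0.5}{\kappa}\Bigr)^2+\frac1{12\kappa}.
\end{equation}
We take the number of terms that they recommend, $\kappa=\kappa(u)=\min\{\lfloor\widehat\theta(u)L\rfloor,L-1\}$. They denote it by $k$, a letter we reserve for the number of exceedances. A non-random sequence $k_n$ is \emph{intermediate} if $k_n\to\infty$ and $k_n/n\to0$.

\section{Main results: the windows of valid thresholds}\label{Sec3}
\subsection{Consistency}
For an intermediate sequence $k=k_n$ consider the conditions
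\begin{align}
&\frac nk\,\varphi(\varepsilon k)\to0\quad\mbox{for every }\varepsilon>0,\label{low}\\
&\frac kn\int_0^{n/\sqrt k}\varphi(y)\,dy\to0.\label{up}
\end{align}
\begin{theorem}\label{T1}
Let $\varphi$ be a rate and let $k_n^-\le k_n^+$ be intermediate sequences of integers. Then
\[
\max_{k_n^-\le k\le k_n^+}|\widehat\theta(X_{n-k,n})-\theta|\stackrel{P}{\to}0
\]
holds for every sequence in $\cA(\varphi)$ if and only if $k_n^-$ satisfies (\ref{low}) and $k_n^+$ satisfies (\ref{up}).
\end{theorem}
\begin{remark}
The case $k_n^-=k_n^+$ characterizes the single sequences $k_n$ that give consistency on $\cA(\varphi)$. By uniformity, any data-driven rule restricted to a window satisfying the two conditions is consistent as well.
\end{remark}

\subsection{Asymptotic normality}
In this subsection the threshold is non-random, with $\overline F(u_n)=p=k/n$ for an intermediate sequence $k=k_n$ of real numbers. Put $d=nk^{-3/4}$ and
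\[
\theta_n=\frac{(1-p)^2}{p\sum_{2\le m\le d}P\{M_m\le u_n\}} .
\]
We say that $k_n$ \emph{gives normality on} $\cA(\varphi)$ if, for each sequence in the class, $\widetilde\theta(u_n)$ converges to $N(0,1)$ after some non-random centring and scaling.
\begin{theorem}\label{T2}
(a) Suppose that
\begin{equation}\label{norm}
\frac1p\int_{\varepsilon\sqrt k}^\infty\varphi(y)\,dy\to0\quad\mbox{for every }\varepsilon>0,
\qquad p^3\int_0^dy^2\varphi(y)\,dy\to0 .
\end{equation}
Then for every sequence in $\cA(\varphi)$ we have $\theta_n\to\theta$ and
\[
(\widetilde\theta(u_n)-\theta_n)/\tau_n\stackrel{d}{\to}N(0,1),
\]
where $\tau_n\to0$ and $c\le k\tau_n^2\le C\bigl(1+\sum_{m\ge1}\min\{1,\alpha(m)/p\}\bigr)$ for some $c,C>0$.

(b) If $k_n$ gives normality on $\cA(\varphi)$, then $\ell_n=\min\{\sqrt k,d\}$ satisfies $n\varphi(\varepsilon\ell_n)/\ell_n\to0$ for every $\varepsilon>0$.
\end{theorem}
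\begin{remark}
Part (a) needs neither a limiting cluster size distribution nor a moment bound for clusters. The centre $\theta_n$ can be replaced by $\theta$ if $\theta_n-\theta=o(k^{-1/2})$. This is a separate bias condition, since $\cA(\varphi)$ prescribes no speed in (\ref{ei}). Parts (a) and (b) match for the rates tabulated in Section \ref{Sec4}. We do not claim that they match for every $\varphi$.
\end{remark}

\subsection{The choice of $k$}
\begin{corollary}\label{C1}
(a) Some intermediate $k_n$ gives consistency on $\cA(\varphi)$ if and only if $\varphi(y)=o(y^{-1/2})$. An intermediate $k_n$ does so for all these rates if and only if $k_n\asymp n^{2/3}$.

(b) Some intermediate $k_n$ gives normality on $\cA(\varphi)$ if and only if $\varphi(y)=o(y^{-3/2})$. An intermediate $k_n$ does so for all these rates if and only if $k_n\asymp n^{4/5}$.
\end{corollary}

\subsection{The discrepancy method and arbitrary estimators}
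The next theorem does not assume (\ref{up}), so it includes thresholds at which $\widehat\theta$ is inconsistent. For $r\ge0$ put
\[
\Psi(r)=\int_0^1(v^r-v)^2dv=\frac{2(1-r)^2}{3(2r+1)(r+2)} .
\]
\begin{theorem}\label{T3}
Let $k_n^-\le k_n^+$ be intermediate and let $k_n^-$ satisfy (\ref{low}). For every sequence in $\cA(\varphi)$ the following relations hold in probability, uniformly over $u=X_{n-k,n}$ with $k_n^-\le k\le k_n^+$:
\[
\kappa(u)\to\infty,\qquad(\widehat\theta(u)-\theta)_+\to0,\qquad
\frac{\omega^2(u)}{\kappa(u)}-\Psi\Bigl(\frac{\widehat\theta(u)}{\theta}\Bigr)\to0 .
\]
Hence a data-driven threshold in this range gives a consistent estimate if and only if $\omega^2/\kappa\stackrel{P}{\to}0$ at that threshold.
\end{theorem}
\begin{remark}
In particular, all solutions of $\omega^2(u)=\delta$ or $\omega^2(u)\le\delta$ in this range give consistent estimates, for any fixed $\delta$. No coupling assumption is needed. The theorem does not assert that solutions exist. However, if $k_n^-$ also satisfies (\ref{up}), then Theorems \ref{T1} and \ref{T3} show that the minimizer of $\omega^2/\kappa$ over the range gives a consistent estimate.
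\end{remark}

Condition (\ref{low}) is not specific to the intervals estimator.
\begin{theorem}\label{T4}
(a) Let $k_n$ be an intermediate sequence of integers. Consider estimators that depend only on $u=X_{n-k_n,n}$ and on the times and values of its exceedances. One of them is consistent on $\cA(\varphi)$ if and only if (\ref{low}) holds. In that case
\[
\theta^*=-\ln\Bigl(\frac1L\sum_{i=1}^L(Y_i-1)_+\Bigr)
\]
is consistent.

(b) No estimator, even one that uses the whole sample, is consistent on $\cA(\varphi)$ for all rates $\varphi$.
\end{theorem}

\section{Examples and practical recommendations}\label{Sec4}
The table lists exactly those intermediate $k$ that give consistency or normality on $\cA(\varphi)$. We write $a_n\ll b_n$ for $a_n=o(b_n)$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
$\varphi(y)$ for large $y$ & consistency & normality\\
\hline
$y^{-a}$, $0<a\le1/2$ & none & none\\
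$y^{-a}$, $1/2<a<1$ & $n^{1/(1+a)}\ll k\ll n^{2a/(1+a)}$ & none\\
$y^{-1}$ & $\sqrt n\ll k\ll n/\ln n$ & none\\
$y^{-a}$, $1<a\le3/2$ & $n^{1/(1+a)}\ll k$ & none\\
$y^{-a}$, $3/2<a<3$ & $n^{1/(1+a)}\ll k$ & $n^{2/(1+a)}\ll k\ll n^{4a/(3+3a)}$\\
$y^{-a}$, $a>3$ & $n^{1/(1+a)}\ll k$ & $n^{2/(1+a)}\ll k$\\
$e^{-cy}$ & $\ln n\ll k$ & $(\ln n)^2\ll k$\\
$0$ & all & all\\
\hline
\end{tabular}
\end{center}
The entries concern whole classes. A particular process may admit more thresholds.

The last row contains finite moving maxima and moving averages. The exponential row contains geometrically mixing models such as ARMAX and GARCH$(1,1)$. It also contains the processes $X_i=\pm X_{i-1}/r+\epsilon_i$, $r\ge2$, with discrete noise and uniform marginals, which appear in the simulations of Markovich and Rodionov (2020). These are not strongly mixing in the usual sense. However, deleting the contribution of $X_0$ changes $X_i$ by at most $r^{-i}$. It therefore changes $\Ii\{X_i>u\}$ with probability at most $2r^{-i}$, which gives $\alpha(m)\le4r^{-m}$.

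When the mixing rate is unknown, the results suggest the following rule. Search over $n^{2/3}\le k\le k_n^+$ with $k_n^+=o(n)$, and minimize $\omega^2/\kappa$. The resulting estimate is consistent for every sequence with a continuous cdf, a positive extremal index and $\alpha(m)=o(m^{-1/2})$. For slower mixing one can use $\theta^*$. With $k=\lfloor n/\ln n\rfloor$ it is consistent whenever $\alpha(m)=o(1/\ln m)$.

\section{Proofs}\label{Proofs}
\subsection{Notation and auxiliary lemmas}\label{aux}
The variables $V_t=\overline F(X_t)$ are uniform on $(0,1)$. At level $p$ put
\[
I_t=\Ii\{V_t<p\},\qquad H_t=\min\{m\ge1:I_{t+m}=1\},\qquad g(y)=P\{H_0>y\}.
\]
Almost surely, a non-random threshold $u$ corresponds to $p=\overline F(u)$, and $X_{n-k,n}$ corresponds to $p=V_{k+1,n}$. By (\ref{ei}),
\begin{equation}\label{exp}
g(x/p)\to e^{-\theta x},\qquad p\to0,\ x>0 .
\end{equation}
In particular $S_1$, $n-S_N$ and $H_n$ are $O_P(1/p)$ when $p\to0$ and $np\to\infty$. Constants $C$ do not depend on $n$ or $p$.

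For $S_i\le t<S_{i+1}$ the variable $H_t$ runs through $T_i,T_i-1,\dots,1$. Hence, for integers $m\ge0$,
\begin{equation}\label{gaps}
\sum_{i=1}^L(T_i-m)_+=\sum_{S_1\le t<S_N}\Ii\{H_t>m\},\qquad D=2\sum_{S_1\le t<S_N}(H_t-2)_+ .
\end{equation}
If $H_t>y\ge2$, then $H_{t'}>y/2$ for a multiple $t'\in[t,t+y/2]$ of $\lfloor y/2\rfloor$. Therefore
\begin{equation}\label{max}
P\{\max_{1\le t\le n}H_t>y\}\le C(n/y)\,g(y/2),\qquad2\le y\le n .
\end{equation}

In all counterexamples $X_i$ is a function of i.i.d.\ innovations with time indices at most $i$. Suppose that, outside an event of probability $\delta$, the sequence $\{X_i\}_{i\ge m}$ equals a function of the innovations with positive indices. Then its usual strong mixing coefficient at lag $m$ is at most $\delta$. Indeed, each future event $B$ has a counterpart $B'$ that is independent of the past, and $|\Cov(\Ii_A,\Ii_B)|=|\Cov(\Ii_A,\Ii_B-\Ii_{B'})|\le\delta$. We call this the \emph{coupling bound}.

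The next lemma is a standard conditioning argument.
\begin{lemma}\label{L3}
Let $Z_t=f(I_t,\dots,I_{t+w})\in[0,1]$ have mean $z$. For every integer $q\ge1$,
\[
E\Bigl|\sum_{t=1}^n(Z_t-z)\Bigr|\le\sqrt{2n(q+w)z}+2n\alpha(q).
\]
\end{lemma}
\begin{proof}
Let $Z_t'=E(Z_t\mid I_i,\ i\le t-q)$. The variables $Z_t-Z_t'$ are centred, have variance at most $z$, and are uncorrelated at lags $q+w$ and larger. This gives the first term. By Lemma \ref{L1}, $E|Z_t'-z|=2\Cov(Z_t,\Ii\{Z_t'>z\})\le2\alpha(q)$.
\end{proof}

\begin{lemma}\label{L4}
For a sequence in $\cA(\varphi)$ there are $C$ and $p_0>0$ such that, for $p\le p_0$, $\beta\in\{0,2\}$ and $0\le x/p\le z<\infty$,
\[
p^{\beta+1}\int_{x/p}^zy^\beta g(y)\,dy\le\frac C{1+x}+Cp^{\beta+1}\int_0^zy^\beta\varphi(y)\,dy .
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor y\rfloor$. If $H_0>3y$, there are no exceedances in $[1,m]$ or in $[2m+1,3m]$. Thus $g(3y)\le g(y)^2+C\varphi(y)$. By (\ref{exp}) there is $x_0\ge1$ such that $g(y)\le3^{-4}$ for $y\ge x_0/p$ and all small $p$.

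Denote the left-hand side by $\Gamma(x)$, with $\Gamma(x)=0$ for $x>pz$. Put $\rho=p^{\beta+1}\int_0^zy^\beta\varphi(y)dy$. Substituting $3y$ for $y$ gives
\[
\Gamma(3x)\le\Gamma(x)/3+C\rho,\qquad x\ge x_0 .
\]
Since $\Gamma(x_0)\le\Gamma(0)\le(3x_0)^3+\Gamma(3x_0)$, we get $\Gamma(0)\le C(1+\rho)$. Iteration gives $\Gamma(3^ix_0)\le C3^{-i}+C\rho$. The claim follows because $\Gamma$ is non-increasing.
\end{proof}

\begin{lemma}\label{L5}
Assume the conditions of Theorem \ref{T3}, and put $\cP_n=[k_n^-/(2n),2k_n^+/n]$. In probability, uniformly in $p\in\cP_n$,
\begin{equation}\label{gc}
\frac N{np}\to1,\qquad\frac1L\sum_{i=1}^L(Y_i-x)_+\to e^{-\theta x}\quad\mbox{for each }x\ge0,
\end{equation}
and $(\widetilde\theta-\theta)_+\to0$. With probability tending to one, $V_{k+1,n}\in\cP_n$ for all $k\in[k_n^-,k_n^+]$.
\end{lemma}
\begin{proof}
Fix $\lambda>1$ and cover $\cP_n$ by the shortest grid $p_i=\lambda^ik^-/(2n)$, $0\le i\le J$. Then $J\le C\ln(n/k^-)$ and $p_J\to0$. Lemma \ref{L3} with $Z_t=I_t$ and $q=\lceil\varepsilon k^-\rceil$ gives
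\[
\sum_iE\Bigl|\frac{N(p_i)}{np_i}-1\Bigr|\le\sum_i\Bigl(\sqrt{\frac{2q}{np_i}}+\frac{2\alpha(q)}{p_i}\Bigr)\le C\sqrt{\frac q{k^-}}+C\frac n{k^-}\varphi(\varepsilon k^-),
\]
where $C$ does not depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the left-hand side tends to zero.

For $x>0$ apply the same lemma to $Z_t=\Ii\{p_iH_t>x\}$ with $q=\lceil k^-\rceil$. The sum over $i$ of the expected absolute deviations of $n^{-1}\sum_tZ_t$ from its mean is at most
\[
C(J+1)\bigl(\sqrt{k^-/n}+\varphi(k^-)\bigr)+C\sum_i(np_i)^{-1/2}.
\]
This tends to zero, because $\varphi(k^-)=o(k^-/n)$. The means tend to $e^{-\theta x}$ uniformly in $i$ by (\ref{exp}).

Both $N$ and $H_t$ are monotone in $p$, and $\lambda>1$ is arbitrary. Hence $N/(np)\to1$ and $n^{-1}\sum_{t=1}^n\Ii\{pH_t>x\}\to e^{-\theta x}$ uniformly on $\cP_n$. The first relation also proves the claim about $V_{k+1,n}$. The quantity $S_1+n-S_N$ is largest at the smallest level, where it is $o_P(n)$. Now (\ref{gaps}) gives (\ref{gc}).

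Every subsequence has a further subsequence along which (\ref{gc}) holds almost surely, uniformly in $p$, for all rational and hence all $x\ge0$. Fix such an outcome and any choice of $p\in\cP_n$ for each $n$. The functions of $x$ in (\ref{gc}) are convex, so their derivatives converge for $x>0$. Thus the empirical law of the $Y_i$ converges weakly to the law with tail $\theta e^{-\theta x}$, $x>0$. The means converge too, so the empirical laws are uniformly integrable. By (\ref{est}),
\[
\widetilde\theta=(2+o(1))\Big/\Bigl(\frac1L\sum_iY_i^2\Bigr).
\]
The limit law has second moment $2/\theta$, and Fatou's lemma gives $\limsup\widetilde\theta\le\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\emph{Sufficiency.} By Lemma \ref{L5}, uniformly on $\cP_n$, we have $\widetilde\theta\le\theta+o_P(1)$ and $\widetilde\theta=(1+o_P(1))\,2n/(pD)$. By (\ref{gaps}) it remains to prove
\begin{equation}\label{goal}
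\sup_{p\in\cP_n}\frac pn\sum_{t=1}^nH_t\le\frac1\theta+o_P(1).
\end{equation}
By monotonicity it suffices to do so on the grid $\{p_i\}$ of Lemma \ref{L5}, for each $\lambda>1$.

For a grid level $p$ put $k=np$, $b=n/\sqrt k$, $M=k^{1/8}$ and
\[
\rho(p)=p\int_0^b\varphi(y)dy=\sqrt k\cdot\frac1b\int_0^b\varphi(y)dy .
\]
Let $\rho^+=\rho(k^+/n)$, which tends to zero by (\ref{up}). Since $\varphi$ is non-increasing, $\rho(p)\le\sqrt{k/k^+}\rho^+$ for $k\le k^+$. Also $\rho(p)\le(k/k^+)\rho^+$ for $k\ge k^+$. Therefore
\begin{equation}\label{sum}
\sum_i\bigl(\rho(p_i)+(np_i)^{-1/8}\bigr)\to0 .
\end{equation}

We have $n/b=pb=\sqrt k$. By (\ref{max}) and Lemma \ref{L4},
\[
P\{\max_{1\le t\le n}H_t>b\}\le Cp\int_{b/4}^{b/2}g(y)dy\le Ck^{-1/2}+C\rho(p).
\]
Outside this event,
\[
pH_t=\min\{pH_t,M\}+p(\min\{H_t,b\}-M/p)_+ .
\]
By Lemma \ref{L4} the second term has mean at most $C/M+C\rho(p)$.

To the first term, divided by $M$, apply Lemma \ref{L3} with $w=\lceil M/p\rceil$ and $q=\lceil b\rceil$. Since $\varphi(b)\le\rho(p)/\sqrt k$, the average of this term over $t\le n$ differs from its mean by at most
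\[
CM\bigl(\sqrt{b/n}+\varphi(b)\bigr)\le Ck^{-1/8}
\]
in $L^1$. For every $A>0$ this mean is at most $\int_0^Ag(x/p)dx+C/A+C\rho(p)$, with $C$ independent of $A$. By (\ref{exp}) it is at most $1/\theta+o(1)$, uniformly on the grid. Summing the error bounds over the grid by (\ref{sum}) proves (\ref{goal}).

\emph{Necessity.} The necessity of (\ref{low}) follows from Theorem \ref{T4}(a), whose proof does not use the present theorem. Suppose that (\ref{up}) fails for $k=k_n^+$.

There are $c>0$ and a subsequence $n_j$ with the following properties. Write $p_j=k_{n_j}/n_j$, $b_j=\lfloor n_j/\sqrt{k_{n_j}}\rfloor$ and $A=384/c$, and fix an integer $b_0\ge2$ with $3A\varphi(b_0)\le1$. Then $b_j$ increases and
\[
\varphi(b_j)\le\varphi(b_{j-1})/2,\qquad p_j\sum_{b_{j-1}<m\le b_j}\varphi(m)\ge c .
\]
Define the law of an integer $R$ by
\[
mP\{R=m\}=\begin{cases}A(\varphi(m)-\varphi(m+1)),&b_{j-1}<m<b_j,\\ A\varphi(b_j),&m=b_j,\end{cases}\qquad j\ge1,
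\]
with the remaining mass at zero. For $b_{j-1}<m\le b_j$ we have $E(R;\,m\le R\le b_j)=A\varphi(m)$. Consequently
\[
E(R;\,R\ge m)\le3A\varphi(m),\qquad ER\le1,\qquad E(R^2;\,R\le b_j)\ge384/p_j .
\]

Take independent copies $R_t$ of $R$ and independent uniform variables $U_t$. Put
\[
Q=\bigcup_t[t,t+R_t),\qquad X_i=U_i-\Ii\{i\in Q\}.
\]
The coupling bound gives $\alpha(m)\le E(R-m)_+\le3A\varphi(m)$. Let $\pi=P\{0\notin Q\}>0$, and let $n'$ count the integers in $[1,n]\setminus Q$. Then $n'/n\to\pi$ by the ergodic theorem. For $0<x<1$ we have $\overline F(1-x)=\pi x$ and $P\{M_n\le1-x\}=E(1-x)^{n'}$. So the sequence belongs to $\cA(\varphi)$ and has $\theta=1$.

Let $n=n_j$, $p=p_j$ and $b=b_j$. When $n'>k$, the exceedances of $X_{n-k,n}$ form a uniformly random $k$-subset of the integers in $[1,n]\setminus Q$. Hence, with probability tending to one, they avoid $Q$ and satisfy $S_1<n/5$ and $S_N>4n/5$. Put
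\[
Z_t=\max_{0\le i<b}(\min\{R_{t-i},b\}-i-1)_+ .
\]
If $Z_t=m\ge1$, then $t,\dots,t+m\in Q$. On the event just described, (\ref{gaps}) therefore gives $D\ge2\Sigma$, where $\Sigma=\sum_{n/4<t\le3n/4}Z_t$.

For $m\ge1$, with $e_m=E(\min\{R,b\}-m)_+\le1$, we have $P\{Z_t\ge m\}\ge1-e^{-e_m}\ge e_m/2$. Since $R\ne1$, summation gives
\[
\mu=EZ_t\ge E\min\{R,b\}^2/8\ge48/p .
\]
The $Z_t$ lie in $[0,b]$ and are independent at lags $b$ and larger. The sum $\Sigma$ has at least $n/3$ terms, and $b^2\le n/p$. By Chebyshev's inequality,
\[
P\{\Sigma<n\mu/6\}\le24b^2/(n\mu)\le1/2 .
\]
So with probability at least $1/2-o(1)$ we have $D\ge16n/p$, and then $\widetilde\theta\le2n^2/((k-1)D)\le1/4$. The estimator is not consistent.\qed

\subsection{Proof of Theorem \ref{T2}(a)}
Put $\eta=p^3\int_0^dy^2\varphi(y)dy\to0$ and $h=\lceil1/p\rceil$. Note that $pd=k^{1/4}$. By monotonicity,
\begin{equation}\label{cube}
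(py)^3\varphi(y)\le3\eta,\qquad y\le d .
\end{equation}
For $0<\varepsilon<1/4$ let $s=h\lceil\varepsilon^2k^{1/4}\rceil$ and $\ell=h\lceil\varepsilon k^{1/4}\rceil$. For fixed $\varepsilon$, Lemma \ref{L4} gives $p^3\int_{s/4}^dy^2g(y)dy\to0$. Also $n/s=O((ps)^3)$ and $\sqrt k=O((ps)^2)$. Hence
\begin{equation}\label{slow}
\frac ns\bigl(\varphi(s)+g(s/2)\bigr)\to0,\qquad\sqrt k\,p\int_{s/2}^dg(y)dy\to0,\qquad ps\to\infty .
\end{equation}
From now on $\varepsilon=\varepsilon_n$ tends to zero so slowly that (\ref{slow}) remains true.

Define
\[
\mu=\sum_{a=2}^{s-1}g(a),\qquad N(w)=\sum_{t=1}^wI_t,\qquad W(w)=\frac p\mu\sum_{t=1}^w\sum_{a=2}^{s-1}\Ii\{H_t>a\}.
\]
Both $N(w)$ and $W(w)$ have mean $wp$. By (\ref{exp}) and Lemma \ref{L4}, $p\mu\to1/\theta$. By (\ref{slow}), the number $\theta_n'=(1-p)^2/(p\mu)$ satisfies $\theta_n'-\theta_n=o(k^{-1/2})$. In particular $\theta_n\to\theta$. Put
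\[
\gamma^2=\Var(N(\ell)+W(\ell))/(\ell p).
\]

\emph{Step 1: the variance of $W$.} Let $W_A$ be the part of $W$ with $a>A/p$. For $m\ge0$ and $y=\max\{a,a',\lceil m/2\rceil\}$,
\[
|\Cov(\Ii\{H_0>a\},\Ii\{H_m>a'\})|\le g(y)+C\varphi(y).
\]
Indeed, the left-hand side is always at most $\min\{g(a),g(a')\}$. If $y>\max\{a,a'\}$, the two events are separated by more than $y$ time units.

At most $Cy^2$ triples $(a,a',m)$ give the same $y$, and $p/\mu\sim\theta p^2$. By Lemma \ref{L4}, for $w\le d$ and $A\ge0$,
\begin{equation}\label{varW}
\frac{\Var W_A(w)}{wp}\le Cp^3\sum_{A/p<y\le d}y^2(g(y)+\varphi(y))\le\frac C{1+A}+C\eta,
\end{equation}
with $C$ independent of $A$. Since $|\Cov(I_0,I_m)|\le\min\{p,\alpha(m)\}$, we obtain from (\ref{varW}) and (\ref{norm}) that
\begin{equation}\label{gup}
\gamma^2\le C\Bigl(1+\sum_{m\ge1}\min\{1,\alpha(m)/p\}\Bigr)=O(\sqrt k).
\end{equation}

\emph{Step 2: the variance of $N$ cannot cancel.} Let $\nu_i$ count the exceedances in $(ih,(i+1)h]$. Put $v=E\nu_0^2\ge1$ and $c_i=\Cov(\nu_0,\nu_i)$. The number $v$ may be unbounded in $n$. As $E\nu_0\le2$, we have $c_0\ge v-4$ and $c_1\ge-4$.

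For $2\le i\le d/h$ we use Lemma \ref{L1}, (\ref{cube}) and $\min\{x,y\}\le x^{2/5}y^{3/5}$:
\begin{align*}
-c_i&\le\int_0^\infty\!\!\int_0^\infty\min\bigl\{C\eta i^{-3},P\{\nu_0>x\}P\{\nu_0>y\}\bigr\}dx\,dy\\
&\le C\eta^{2/5}i^{-6/5}\Bigl(\int_0^\infty\min\{1,v/x^2\}^{3/5}dx\Bigr)^2\le C\eta^{2/5}i^{-6/5}v .
\end{align*}
The function $B(r)=\sum_{|i|<r}(1-|i|/r)(c_i)_+$ is non-decreasing and at least $v-4$. So for $1\le r\le d/h$ and large $n$,
\[
B(r)\ge\Var N(rh)/r\ge B(r)-8-o(v)\ge B(r)/2-10 .
\]
By (\ref{varW}), $\Var N(\ell)\le C\ell p(1+\gamma^2)$. Hence $B(\ell/h)\le C(1+\gamma^2)$. Since $2s\le\ell$,
\begin{equation}\label{small}
v\le C(1+\gamma^2),\qquad\Var(N(2s)+W(2s))\le Csp(1+\gamma^2).
\end{equation}

\emph{Step 3: $\gamma$ is bounded away from zero.} Fix $x\ge1$ so large that
\[
\theta\int_0^x(x-y)(1-e^{-\theta y})dy\ge2x .
\]
Let $a=\lfloor x/p\rfloor$ and $G=p\sum_{t=1}^\ell\Ii\{H_t>a\}$. By (\ref{cube}), $\Var G\le C\ell p$. First consider
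\[
\frac{\Cov(N(\ell),G)}{\ell p}=\sum_{|m|<\ell}\Bigl(1-\frac{|m|}\ell\Bigr)\Cov(I_m,\Ii\{H_0>a\}).
\]
The terms with $1\le m\le a$ contribute at least $-xg(a)$. For fixed $\delta>0$, the other terms within distance $\delta/p$ of $[1,a]$ contribute at least $-2\delta$.

Split the remaining indices on each side into groups of at most $h$ consecutive ones, the $i$th at distance more than $\delta/p+ih$, $i\ge0$. The weighted count of exceedances in a group has second moment at most $v$. By Lemma \ref{L1}, the $i$th group contributes at least
\[
-\int_0^\infty\min\{C\varphi(\delta/p+ih),v/y^2\}dy\ge-C\sqrt{v\,\varphi(\delta/p+ih)} .
\]
These bounds sum to $o(\sqrt v)$, by $\varphi(\delta/p)\to0$ and (\ref{cube}). Since $\delta$ is arbitrary, (\ref{small}) gives
\begin{equation}\label{covN}
\Cov(N(\ell),G)/(\ell p)\ge-xe^{-\theta x}-o(1+\gamma).
\end{equation}

Next,
\[
\frac{\Cov(W(\ell),G)}{\ell p}=\frac p\mu\sum_{a'=2}^{s-1}\sum_{|m|<\ell}\Bigl(1-\frac{|m|}\ell\Bigr)\Cov(\Ii\{H_0>a\},\Ii\{H_m>a'\}).
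\]
Fix $A\ge x$. By (\ref{varW}) and the Cauchy--Schwarz inequality, the part with $a'>A/p$ is at most $CA^{-1/2}+o(1)$ in absolute value. The part with $a'\le A/p$ and $|m|>3A/p$ tends to zero by (\ref{cube}).

For the rest we use (\ref{exp}), together with mixing when the two time intervals are disjoint. By bounded convergence this part tends to
\[
\theta\int_0^A\!\!\int_{-3A}^{3A}\Bigl(e^{-\theta|[0,x]\cup[z,z+y]|}-e^{-\theta(x+y)}\Bigr)dz\,dy,
\]
where $|\cdot|$ denotes Lebesgue measure. The integrand is non-negative. The region $[z,z+y]\subset[0,x]$ alone contributes at least $2xe^{-\theta x}$, by the choice of $x$. Let $A\to\infty$ and add (\ref{covN}). This gives
\[
xe^{-\theta x}-o(1+\gamma)\le\frac{\Cov(N(\ell)+W(\ell),G)}{\ell p}\le C\gamma .
\]
Hence $\liminf\gamma>0$.

\emph{Step 4: the Lindeberg condition.} Let $K=\lfloor n/(\ell+2s)\rfloor$ and $\sigma^2=K\ell p\gamma^2\sim k\gamma^2$. By Step 3, $\sigma\ge c\sqrt k$. Both the bound $W(\ell)\le Cp^2\ell s$ and the mean $2\ell p$ of $N(\ell)+W(\ell)$ are $o(\sqrt k)$. So the Lindeberg condition for $K$ independent copies of $N(\ell)+W(\ell)$ follows if, for every $\delta>0$ and $r=\lceil\delta\sqrt k\rceil$,
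\begin{equation}\label{lind}
K\,E(N(\ell)-3r)_+^2=o(k).
\end{equation}

Let $B_t$ be the event that $I_t=1$ and that $[t+r,t+r+\ell)$ contains at least $r$ exceedances. Mixing and Markov's inequality give $P(B_t)\le p\cdot\ell p/r+\alpha(r)$.

Number the exceedances in $[1,\ell]$ in time order. There are at least $(N(\ell)-3r)_+^2/2$ pairs of numbers $i,i'$ with $i+r\le i'\le N(\ell)-2r$. The corresponding times $t,t'$ satisfy $t'-t\ge r$ and $I_t=1$, and $B_{t'}$ occurs. Thus
\begin{align*}
K\,E(N(\ell)-3r)_+^2&\le2n\sum_{r\le m\le\ell}\bigl(pP(B_0)+\alpha(m)\bigr)\\
&\le2k\Bigl(\frac{(\ell p)^2}r+\ell\alpha(r)+\frac1p\sum_{m\ge r}\alpha(m)\Bigr).
\end{align*}
The first term in parentheses is $O(\varepsilon^2)$. As $\ell p\le r$, the other two are at most $Cp^{-1}\int_{r/2}^\infty\varphi(y)dy$, which tends to zero. This proves (\ref{lind}).

\emph{Step 5: conclusion.} Split $\{1,\dots,n\}$ into $K$ pairs consisting of a big block of length $\ell$ and a small block of length $2s$, and a remainder. The remainder contributes $O_P(k^{1/4})$ to $N(n)+W(n)$.

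The contributions of different big blocks depend on indicators at least $s$ apart. The same is true of the small blocks, and $K\alpha(s)\to0$ by (\ref{slow}). By Lemma \ref{L2}, replacing the blocks of either kind by independent copies changes the characteristic function of their sum by $o(1)$, uniformly. By (\ref{small}) and Step 3, the independent small blocks have total variance $O(\varepsilon\sigma^2)$. Step 4 applies to the big blocks. Hence
\[
(N(n)+W(n)-2k)/\sigma\stackrel{d}{\to}N(0,1).
\]
The same comparison and (\ref{varW}) give $W(n)-k=O_P(\sqrt k)$. So $N(n)-k=O_P(\sigma)$, and $\sigma=o(k)$ by (\ref{gup}).

By (\ref{max}) and (\ref{slow}), with probability tending to one $H_t\le s$ for all $1\le t\le n$. Then (\ref{gaps}) gives $D=2(\mu/p)W(n)+O_P(p^{-2})$, the error coming from $t<S_1$ and $t\ge S_N$. Also $\sum_i(T_i-1)=n-N(n)+O_P(1/p)$. Therefore
\begin{align*}
\frac{\widetilde\theta}{\theta_n'}&=\Bigl(\frac{n-N(n)}{n-k}\Bigr)^2\frac k{N(n)}\,\frac k{W(n)}\,(1+O_P(1/k))\\
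&=1-\frac{N(n)+W(n)-2k}k+o_P(\sigma/k).
\end{align*}
The assertion follows with $\tau_n=\theta\sigma/k$. The bounds on $\tau_n$ come from Step 3 and (\ref{gup}).\qed

\subsection{Proof of Theorem \ref{T2}(b)}
Suppose the condition fails. Then there are $\varepsilon,c>0$ and a subsequence $n_j$ with $\varphi(l_j)\ge cl_j/n_j$, where either $l_j=\lfloor\varepsilon\sqrt{k_{n_j}}\rfloor$ for all $j$ (Case 1), or $l_j=\lfloor\varepsilon n_jk_{n_j}^{-3/4}\rfloor$ for all $j$ (Case 2). Write $p_j=k_{n_j}/n_j$. Thin the subsequence so that $l_j$ increases and both $p_{j+1}$ and $l_{j+1}/n_{j+1}$ are at most $n_j^{-2}$.

Let $U_t$ be i.i.d.\ uniform and put $\xi_i^0=\min\{U_{i-1},U_i\}$. The sequence $\{-\xi_i^0\}$ is $1$-dependent with extremal index $1/2$. Independently for all $t$ and $j$, select the interval $[t,t+l_j)$ with probability $1/n_j$. Let $Q_j$ be the union of the selected intervals of type $j$. Put $X_i=-\xi_i$, where $\xi_i$ is defined as follows.
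\begin{itemize}
\item Case 1: $\xi_i$ is the minimum of $\xi_i^0$ and of the numbers $p_j(1+U_i)/8$ over all $j$ with $i\in Q_j$.
\item Case 2: $\xi_i=\xi_i^0+1$ if $i\in Q_j$ and $\xi_i^0\in(p_{j+1},p_j]$ for some $j$. Otherwise $\xi_i=\xi_i^0$.
\end{itemize}
The marginal cdf is continuous. For $m\ge2$ the coupling bound gives $\alpha(m)\le\sum_{j:l_j>m}l_j/n_j\le C\varphi(m)$.

The events $\{\xi_0<x\}$ and $\{\xi_0^0<x\}$ differ with probability at most $\sum_{j:p_j<8x}l_j/n_j$ in Case 1, and at most $2x\max_{j:p_{j+1}<x}l_j/n_j$ in Case 2. Both bounds are $o(x)$ as $x\to0$. So $\{X_i\}$ belongs to $\cA(\varphi)$ and has $\theta=1/2$.

Take $n=n_j$ and drop the index $j$ from $p$ and $l$. The threshold satisfies $-u_n\sim p/2$. Let $\widetilde\theta^0$ be computed from $\{-\xi_i^0\}$ at this threshold. Apply part (a) with a rate vanishing on $[2,\infty)$. Along a further subsequence, $\sqrt k\ln(\widetilde\theta^0/\theta_n^0)$ converges to a normal variable $\zeta$, for some $\theta_n^0\to1/2$.

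With probability tending to one, the exceedance sets of the two sequences in $[1,n]$ differ exactly as follows. In Case 1 all points of $Q_j$ become exceedances. In Case 2 all exceedances in $Q_j$ are removed. Indeed, earlier types do not act at this level, and later types act in $[1,n]$ with probability $O(1/n)$.

The number $\Pi_n$ of intervals of type $j$ meeting $[1,n]$ is independent of $\widetilde\theta^0$ and converges to a Poisson variable $\Pi$ with mean one. Their distances from each other and from the endpoints are of order $n$ in probability. Each contains $O_P(1+lp)$ exceedances of $\{-\xi_i^0\}$. Since $EH_0=O(1/p)$ for that sequence, the squares of its inter-exceedance times meeting such an interval sum to $O_P(p^{-2}+l/p)$. Before the modification, $L\sim k$ and $D\sim4n/p$ in probability.

In Case 1 each interval increases $L$ by $l(1+o_P(1))$. It changes $D$ and $\sum_i(T_i-1)$ by relative amounts $O_P(1/k+l/n)=o_P(k^{-1/2})$. In Case 2 each interval increases $D$ by $l^2(1+o_P(1))$. It changes $L$ and $\sum_i(T_i-1)$ by $O_P(k^{1/4})$. Hence
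\[
\sqrt k\ln(\widetilde\theta/\widetilde\theta^0)=-\beta\Pi_n+o_P(1),
\]
with $\beta=\varepsilon$ in Case 1 and $\beta=\varepsilon^2/4$ in Case 2.

Thus $\sqrt k(\widetilde\theta-\theta_n^0)$ converges to $(\zeta-\beta\Pi)/2$, with $\zeta$ and $\Pi$ independent. This limit has a non-zero third cumulant. By the convergence of types theorem, no centring and scaling gives the limit $N(0,1)$.\qed

\subsection{Proof of Corollary \ref{C1}}
If $\varphi(y)=o(y^{-1/2})$, the expressions in (\ref{low}) and (\ref{up}) are $o(nk^{-3/2})$ and $o(k^{3/4}n^{-1/2})$. Both tend to zero for $k\asymp n^{2/3}$. If $\varphi(y)=o(y^{-3/2})$, the expressions in (\ref{norm}) are $o(p^{-1}k^{-1/4})$ and $o(p^3d^{3/2})$. Both tend to zero for $k\asymp n^{4/5}$.

For the converses put $a=1/2$ and $\ell_n=\min\{k,n/\sqrt k\}$ in part (a). In part (b) put $a=3/2$ and $\ell_n=\min\{\sqrt k,nk^{-3/4}\}$. Theorems \ref{T1} and \ref{T2}(b) give the necessary condition
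\begin{equation}\label{nec}
n\varphi(\ell_n)/\ell_n\to0 .
\end{equation}
In both cases $\ell_n\le n^{1/(1+a)}$. Since $\varphi(y)/y$ is non-increasing, (\ref{nec}) implies $\varphi(y)=o(y^{-a})$.

If $k_n$ is not of the stated order, then $\ell_{n_j}^{1+a}/n_j\to0$ along a subsequence. We may assume that $\ell_{n_j}$ increases and $\ell_{n_j}/n_j$ decreases. Define $\varphi(y)=\ell_{n_j}/n_j$, where $j$ is the first index with $y\le\ell_{n_j}$. This rate is $o(y^{-a})$ and violates (\ref{nec}).\qed

\subsection{Proof of Theorem \ref{T3}}
The second relation is part of Lemma \ref{L5}. As at the end of the proof of that lemma, we may fix an outcome and an arbitrary sequence of levels in $\cP_n$. The empirical laws of the $Y_i$ are then uniformly integrable and converge to the law with tail $\theta e^{-\theta x}$. Passing to a further subsequence, assume $\widehat\theta\to\vartheta\in[0,\theta]$. It suffices to show that $\kappa\to\infty$ and $\omega^2/\kappa\to\Psi(\vartheta/\theta)$.

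Uniform integrability gives $\max_iT_i/\sum_iT_i\to0$. By (\ref{est}),
\[
L\widetilde\theta\ge2\sum_i(T_i-1)/\max_iT_i\to\infty .
\]
Hence $\kappa\to\infty$ and $\kappa\sim\widehat\theta L$.

Let $\vartheta>0$. The limit law has a continuous quantile function, so $Y_{L-i,L}\to\theta^{-1}\ln(\theta/w)$ whenever $i<L$ and $i/L\to w\in(0,\theta]$. For $i/\kappa\to v\in(0,1)$, the exponential in (\ref{omega}) therefore tends to $v^{\vartheta/\theta}$. Bounded convergence gives $\omega^2/\kappa\to\Psi(\vartheta/\theta)$.

Let $\vartheta=0$. Then $\kappa/L\to0$, and by uniform integrability
\[
\frac1\kappa\sum_{i=0}^{\kappa-1}\widehat\theta\,Y_{L-i,L}\sim\frac1L\sum_{i=0}^{\kappa-1}Y_{L-i,L}\to0 .
\]
The exponentials in (\ref{omega}) thus tend to one in mean over $i$. Hence $\omega^2/\kappa\to\int_0^1(1-v)^2dv=\Psi(0)$.

The last assertion of the theorem holds because $\Psi$ is continuous on $[0,1/\theta]$ and vanishes only at $1$.\qed

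\subsection{Proof of Theorem \ref{T4}}
Under (\ref{low}), consistency of $\theta^*$ is (\ref{gc}) with $x=1$.

For the negative statements let $(U_t,R_t)$ be i.i.d.\ pairs, with $U_t$ uniform and $R_t\ge1$ an integer of finite mean. Put
\[
X_i=-\min\{U_t:\ t\le i<t+R_t\}.
\]
The marginal cdf is continuous, and $\alpha(m)\le E(R-m)_+\to0$ by the coupling bound. Suppose that $E(R\mid U=x)=r$ for all small $x$. The numbers $q_i=P\{U<x,R>i\}$, $i\ge0$, then sum to $rx$. As $x\to0$,
\[
\overline F(-x)=1-\prod_{i\ge0}(1-q_i)\sim rx,\qquad P\{M_n\le-x\}=(1-x)^n\prod_{i\ge1}(1-q_i).
\]
Hence the extremal index is $1/r$.

(a) If (\ref{low}) fails, there are $\varepsilon,c>0$ and a subsequence $n_j$ with $\varphi(l_j)\ge cp_j$, where $p_j=k_{n_j}/n_j$ and $l_j=\lfloor\varepsilon k_{n_j}\rfloor$. Thin it so that $3\le l_1<l_2<\dots$, $2p_1\le1$ and $2p_{j+1}\le1/n_j$.

Given $U\in(1/n_j,2p_j]$, let $R=l_j$ with probability $1/(l_j-1)$ and $R=1$ otherwise. For all other values of $U$ let $R=2$. Then $E(R\mid U)=2$, so $\theta=1/2$. For $m\ge2$,
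\[
\alpha(m)\le\sum_{j:l_j>m}2p_j\le4\varphi(m)/c .
\]
So $\{X_i\}$ belongs to $\cA(\varphi)$. The i.i.d.\ sequence $\{-U_i\}$ belongs to it too, and has $\theta=1$.

For $n=n_j$ consider the intersection of three events:
\begin{itemize}
\item no $t\in[1,n]$ has $U_t\le2p_j$ and $R_t>1$;
\item no $t\le0$ has $U_t\le2p_j$ and $t+R_t>1$;
\item more than $k_n$ of $U_1,\dots,U_n$ are at most $2p_j$.
\end{itemize}
The first has probability at least $(1-1/n-2p_j/(l_j-1))^n\to e^{-1-2/\varepsilon}$. The second fails with probability at most $E(R-1;\,U\le2p_j)=2p_j$. The probability of the third tends to one.

On the intersection the two sequences have the same threshold and the same times and values of exceedances. An estimator of the stated kind therefore takes the same value on both, with probability bounded away from zero. It cannot converge to $1/2$ for one and to $1$ for the other.

(b) Suppose an estimator is consistent on every $\cA(\varphi)$. Given $U\in(2^{-j},2^{1-j}]$, let $R=l_j$ with probability $1/(l_j-1)$ and $R=1$ otherwise. Whatever the integers $l_j\ge2$ are, $\{X_i\}$ belongs to some $\cA(\varphi)$ and has $\theta=1/2$.

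Let $\{X_i^{(j)}\}$ be obtained by resetting $R_t=1$ whenever $U_t\le2^{-j}$. It has $\theta=1$, and its law depends only on $l_1,\dots,l_j$. Start with $l_1=2$ and $n_0=1$. Given $l_1,\dots,l_j$, choose $n_j>n_{j-1}$ so that the estimate from $X_1^{(j)},\dots,X_{n_j}^{(j)}$ exceeds $3/4$ with probability at least $1-1/j$. Then put $l_{j+1}=n_j+2$.

The samples of size $n_j$ from $\{X_i\}$ and $\{X_i^{(j)}\}$ differ with probability at most
\[
n_jP\{U\le2^{-j},R>1\}+E(R-1;\,U\le2^{-j})\le2^{1-j}.
\]
Hence along $n_j$ the estimate from $\{X_i\}$ exceeds $3/4$ with probability tending to one. This contradicts its consistency for $\theta=1/2$.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Belzile, L.R., Davison, A.C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Berghaus, B., B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. \emph{Ann. Statist.} 46, 2307--2335.
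\item Borovkov, K., Novak, S. (2010). On limiting cluster size distributions for processes of exceedances for stationary sequences. arXiv:1004.4955.
\item Chazottes, J.-R. (2003). Hitting and returning to non-rare events in mixing dynamical systems. \emph{Nonlinearity} 16, 1017--1034.
\item Doukhan, P., Massart, P., Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.
\item Drees, H., Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. \emph{Bernoulli} 27, 1239--1269.
\item Ferreira, M. (2018). Heuristic tools for the estimation of the extremal index: a comparison of methods. \emph{REVSTAT} 16, 115--136.
\item Ferro, C.A.T., Segers, J. (2003). Inference for clusters of extreme values. \emph{J. R. Stat. Soc. B} 65, 545--556.
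\item Haydn, N., Lacroix, Y., Vaienti, S. (2005). Hitting and return times in ergodic dynamical systems. \emph{Ann. Probab.} 33, 2043--2050.
\item Leadbetter, M.R., Lindgren, G., Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Markovich, N.M., Rodionov, I.V. (2020). Threshold selection for extremal index estimation. arXiv:2009.02318.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Robert, C.Y. (2009). Asymptotic distributions for the intervals estimators of the extremal index and the cluster-size probabilities. \emph{J. Statist. Plann. Inference} 139, 3288--3309.
\item Smith, R.L. (1988). A counterexample concerning the extremal index. \emph{Adv. Appl. Probab.} 20, 681--683.
\item S\"uveges, M., Davison, A.C. (2010). Model misspecification in peaks over threshold analysis. \emph{Ann. Appl. Stat.} 4, 203--221.
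\item Volkonskii, V.A., Rozanov, Yu.A. (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4, 178--197.
\end{list}

\end{document}
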